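\documentclass{article}
\title{\textsc{Sharp Bounds on the Size of Co-Complete Graphs for the Value Function of Switched Linear Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textit{#1. }}{\hfill$\square$\par\medskip}

\newcommand{\Mset}{\langle M\rangle}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\Ne}{\mathbb{N}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
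\newcommand{\one}{\mathbf{1}}
\newcommand{\NS}{N_{\mathrm S}}
\newcommand{\nuS}{\nu_{\mathrm S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\maketitle

\begin{abstract}
The worst-case quadratic cost of a stable autonomous switched linear system can be bounded by a maximum of quadratic functions that satisfy LMIs on a \emph{co-complete} graph. Ninite, Banse, Berger and Jungers proved that such bounds can be made arbitrarily tight on dual De Bruijn graphs. With $M\geq2$ modes and joint spectral radius at most $\rho<1$, their proof reaches relative error $\eps$ with at most $\eps^{-d+o(1)}$ nodes, where $d=\log M/(2\log(1/\rho))$. We study how much other co-complete graphs can save. In dimension $n\geq2$, we show that $O(\eps^{-n(n-1)/2})$ nodes always suffice. This order is necessary for an explicit system whose value function is itself a maximum of finitely many quadratic functions. For given $n$, $M$ and $\rho$, the worst-case exponent is exactly $\min\{d,n(n-1)/2\}$, provided that $M=2$, or that $n\geq3$ and $M\leq2^{n-1}n!$. If the accuracy must also be certified by the S-procedure test of the same authors, the worst-case exponent is $\min\{d,n(n+1)/2-1\}$ for every $M\geq2$. Finally, on \emph{complete} graphs, their test cannot certify arbitrarily small errors unless the value function is quadratic.
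\end{abstract}

\section{Introduction}

A discrete-time switched linear system updates its state by
\[
x_{k+1}=A_ix_k,
\]
where the mode $i\in\{1,\ldots,M\}$ may change at every step. When the modes are chosen by the environment, performance is measured by the \emph{value function} $J(x_0)$, the largest total cost of a trajectory that starts at $x_0$. Even for a quadratic cost, $J$ is a supremum of infinitely many quadratic forms, so one looks for bounds that have a finite description.

Ninite, Banse, Berger and Jungers~\cite{ninite2026path} obtain such bounds from path-complete graphs. They place a quadratic function at each node and impose one LMI for each edge. On a co-complete graph, the maximum $V$ of these functions lies above $J$. They establish two facts about its accuracy. First, $V$ can be made to converge to $J$ along the dual De Bruijn graphs. If the joint spectral radius is at most $\rho$, their proof gives an error of about $\rho^{2l}$ with $M^l$ nodes. Relative error $\eps$ thus costs at most $\eps^{-d+o(1)}$ nodes, where
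\begin{equation}\label{eq:d}
d\coloneqq\frac{\log M}{2\log(1/\rho)}.
\end{equation}
Second, a further set of LMIs, based on the S-procedure, certifies a factor $\mu$ with $V\leq\mu J$. The exponent $d$ is large when the decay is slow: it exceeds $34$ for $M=2$ and $\rho=0.99$. Since the graph is a free parameter, it is natural to ask how much a better graph can save.

In this work, we answer this question for co-complete graphs and quadratic functions. The table gives the worst-case exponent of $1/\eps$ in the number of nodes, over systems of dimension $n\geq2$ with $M\geq2$ modes and joint spectral radius at most $\rho<1$. The entry marked $*$ is an upper bound for every $M$. We prove that it is exact when $M=2$, and when $n\geq3$ and $M\leq2^{n-1}n!$.
\[
\begin{array}{l|cc}
 & V\leq(1+\eps)J\text{ holds} & \text{the S-procedure test certifies it}\\ \hline
\text{dual De Bruijn graphs} & d & d\\[2pt]
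\text{best co-complete graphs} & \min\{d,\ n(n-1)/2\}^{*} & \min\{d,\ n(n+1)/2-1\}
\end{array}
\]
In that range of $M$, dual De Bruijn graphs therefore have the best worst-case exponent for true accuracy if and only if $\rho\leq M^{-1/(n(n-1))}$. In every lower bound, the system stays fixed while $\eps\to0$.

The exponent $n(n-1)/2$ does not come from the difficulty of approximating $J$. Since $\sqrt J$ is a norm, a maximum of $O(\eps^{-(n-1)/2})$ quadratic forms always approximates $J$, by Dudley's theorem~\cite{dudley1974metric}. In our explicit example, $2^{n-1}$ forms even represent $J$ exactly. The obstacle is that the LMIs force the cost of each switching signal to be dominated by a \emph{single} node, at all states simultaneously. Choosing a graph is thus a covering problem in the semidefinite order.

\paragraph{Outline} Section~\ref{sec:problem} defines the problem and states the main theorem. Section~\ref{sec:ineq} derives two inequalities that the certificates must satisfy. Section~\ref{sec:upper} proves the upper bounds, by means of a covering theorem for ellipsoids. Section~\ref{sec:lower} proves the lower bounds, using systems whose cost matrices form a self-similar set. Section~\ref{sec:complete} shows that, on complete graphs, the factor certified by the test stays bounded away from $1$ whenever $J$ is not quadratic.

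\paragraph{Related work} Path-complete graphs originate in stability analysis~\cite{ahmadi2014joint}. The framework of~\cite{ninite2026path} was extended to control on general graphs in~\cite{ninite2026robust}, and graphs adapted to a given system are constructed for stability analysis in~\cite{ninite2026lifting}. Three earlier lower bounds are close to ours. Ahmadi and Jungers~\cite{ahmadi2016lower} show that the number of pieces of a piecewise quadratic Lyapunov function cannot be bounded uniformly over stable systems of a given size. Angeli et al.~\cite{angeli2017path} give a system that has a maximum of two quadratics as a Lyapunov function, but no quadratic certificate on a co-complete graph with two nodes. Theorem~\ref{thm:explicit} shows that, for value functions, this gap becomes unbounded at a polynomial rate. Gaubert, McEneaney and Qu~\cite{gaubert2011curse} prove that the order $\eps^{-n/2}$ is necessary for approximating a smooth nondegenerate function by a maximum of quadratics with a common Hessian. We allow arbitrary Hessians and obtain an exponent that is quadratic in $n$. We know of no earlier lower bound on the size of the graphs in~\cite{ninite2026path}.

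The semidefinite order also plays a central role in the scheme of Gaubert and Stott~\cite{gaubert2017tropical}. Our covering theorem combines John's theorem~\cite{john1948extremum} with a packing by affinely adapted cells, an idea familiar from coverings by Macbeath regions (see~\cite{arya2023economical}). The lower bounds for prescribed $M$ and $\rho$ use Hochman's theorem on self-similar sets~\cite{hochman2015self}. The explicit example does not need it.

\paragraph{Notations} We write $\Mset\coloneqq\{1,\ldots,M\}$, and $\Sym^n$ for the space of real symmetric $n\times n$ matrices. For $P\in\Sym^n$, we let $P[x]\coloneqq x^\top Px$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. The standard basis is $e_1,\ldots,e_n$, and $\one$ is the all-ones vector. For a bounded set $\calK\subseteq\Sym^n$, $\cov(\calK,r)$ is the least number of closed balls of radius $r$ that cover $\calK$. Constants written $C_n$ depend only on $n$ and may change from line to line.

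\section{Problem statement}\label{sec:problem}

\subsection{Switched systems and cost matrices}

Let $n\geq2$ and $M\geq2$. We consider the system and cost
\begin{equation}\label{eq:system}
x_{k+1}=A_{\sigma(k)}x_k,\qquad c(x)=Q[x],
\end{equation}
where $A_1,\ldots,A_M\in\Re^{n\times n}$ need not be distinct, $Q\succ0$, and the switching signal $\sigma:\Ne\to\Mset$ is arbitrary. Let $\Phi_{\sigma,k}\coloneqq A_{\sigma(k-1)}\cdots A_{\sigma(0)}$, with $\Phi_{\sigma,0}=I$. We assume throughout that the system is stable, meaning that its \emph{joint spectral radius} $\lim_{k\to\infty}\max_\sigma\|\Phi_{\sigma,k}\|^{1/k}$ is smaller than $1$.

\begin{definition}[Cost set and value function]
The \emph{cost matrix} of $\sigma$, the \emph{cost set} and the \emph{value function} of~\eqref{eq:system} are
\[
\Gamma_\sigma\coloneqq\sum_{k=0}^\infty\Phi_{\sigma,k}^\top Q\Phi_{\sigma,k},\qquad
\calK\coloneqq\{\Gamma_\sigma\mid\sigma:\Ne\to\Mset\},\qquad
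J(x)\coloneqq\max_{\Gamma\in\calK}\Gamma[x].
\]
\end{definition}

The series converges uniformly in $\sigma$, so $\calK$ is compact and $J$ is continuous. The maps $F_i(P)\coloneqq Q+A_i^\top PA_i$ preserve the order $\preceq$. Separating the first step of a trajectory gives
\begin{equation}\label{eq:bellman}
\calK=\bigcup_{i\in\Mset}F_i(\calK),\qquad J(x)=Q[x]+\max_{i\in\Mset}J(A_ix).
\end{equation}

\subsection{Path-complete certificates}

We recall the objects of~\cite{ninite2026path}. A labeled graph has a finite nonempty node set $\calS$ and an edge set $\calE\subseteq\calS\times\calS\times\Mset$. It is \emph{complete} if every node has an outgoing edge of each label, and \emph{co-complete} if every node has an incoming edge of each label. The \emph{dual De Bruijn graph} of order $l\geq1$ has node set $\Mset^l$, with an edge labeled $i_0$ from $(i_0,\ldots,i_{l-1})$ to $(i_1,\ldots,i_l)$. It is co-complete.

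\begin{definition}[Certificates]
Consider a labeled graph and matrices $P_\alpha\succeq0$, $\alpha\in\calS$, such that
\begin{equation}\label{eq:lmi}
P_\alpha\succeq Q+A_i^\top P_\beta A_i,\quad\forall\,(\alpha,\beta,i)\in\calE.
\end{equation}
If the graph is co-complete, these data form a \emph{max certificate}, with bound $V(x)\coloneqq\max_\alpha P_\alpha[x]$. If it is complete, they form a \emph{min certificate}, with bound $V(x)\coloneqq\min_\alpha P_\alpha[x]$.
\end{definition}

In both cases, $V\geq J$~\cite[Theorem~1]{ninite2026path}. The accuracy of $V$ is assessed in~\cite[Section~5.3]{ninite2026path} by the following test, in which we abbreviate $P_\alpha^i\coloneqq A_i^\top P_\alpha A_i$.

\begin{definition}[S-procedure test]
Let $\mu\geq1$. A max certificate \emph{passes the test with factor $\mu$} if, for all $\gamma,\alpha\in\calS$ and $i\in\Mset$, there are multipliers $t_{\beta,j}\geq0$ such that
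\begin{equation}\label{eq:test-max}
P_\gamma\preceq\mu Q+P_\alpha^i+\sum_{(\beta,j)\in\calS\times\Mset}t_{\beta,j}\big(P_\beta^j-P_\alpha^i\big).
\end{equation}
A min certificate passes the test with factor $\mu$ if, for all $\gamma,\alpha\in\calS$, $i\in\Mset$ and $\omega\in\calS^M$, there are multipliers $s_\zeta,t_j\geq0$ such that
\begin{equation}\label{eq:test-min}
P_\gamma+\sum_{\zeta\in\calS}s_\zeta(P_\zeta-P_\gamma)\preceq\mu Q+P_\alpha^i+\sum_{j\in\Mset}t_j\big(P_{\omega_j}^j-P_\alpha^i\big).
\end{equation}
\end{definition}

Passing the test implies $V\leq\mu J$; see~\cite{ninite2026path} or Lemma~\ref{lem:trace} below. All these notions are invariant under linear changes of coordinates.

\subsection{Number of nodes}

\begin{definition}[Node complexity]
For $\eps\in(0,1]$, let $N(\eps)$ be the least number of nodes of a max certificate with $V\leq(1+\eps)J$ on $\Re^n$. Let $\NS(\eps)$ be the least number of nodes of a max certificate that passes the test with factor $1+\eps$. For $\rho\in(0,1)$, the \emph{worst-case exponents} are
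\[
\nu(n,M,\rho)\coloneqq\sup\,\limsup_{\eps\to0}\frac{\log N(\eps)}{\log(1/\eps)},\qquad
\nuS(n,M,\rho)\coloneqq\sup\,\limsup_{\eps\to0}\frac{\log\NS(\eps)}{\log(1/\eps)}.
\]
The suprema range over all systems and costs~\eqref{eq:system} with dimension $n$, $M$ modes and joint spectral radius at most $\rho$.
\end{definition}

We have $N(\eps)\leq\NS(\eps)$. Both quantities minimize over the graph and over the matrices. Our lower bounds therefore hold for every objective function and every method of constructing the graph. The main result is the following.

\begin{theorem}\label{thm:main}
Let $n\geq2$, $M\geq2$ and $\rho\in(0,1)$, and let $d$ be as in~\eqref{eq:d}.
\begin{itemize}
\item[(a)] We have $\nu(n,M,\rho)\leq\min\{d,n(n-1)/2\}$. Equality holds if $M=2$. For $n\geq3$, it also holds if $M\leq2^{n-1}n!$ or if $d\leq\lfloor n^2/4\rfloor$.
\item[(b)] We have $\nuS(n,M,\rho)=\min\{d,n(n+1)/2-1\}$.
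\item[(c)] If only dual De Bruijn graphs are allowed in the definitions of $N$ and $\NS$, then both worst-case exponents equal $d$.
\end{itemize}
\end{theorem}

The proof is completed in Section~\ref{sec:prescribed}.

\section{Inequalities satisfied by the certificates}\label{sec:ineq}

The first lemma bounds the node matrices from below.

\begin{lemma}[Domination]\label{lem:domination}
Let $\sigma$ be a switching signal. In a max certificate, $P_\alpha\succeq\Gamma_\sigma$ for some node $\alpha$. On the dual De Bruijn graph of order $l$, this holds for $\alpha=(\sigma(0),\ldots,\sigma(l-1))$. In a min certificate, it holds for every node.
\end{lemma}

\begin{proof}
If a path labeled $\sigma(0),\ldots,\sigma(k-1)$ starts at $\alpha$, then~\eqref{eq:lmi} gives $P_\alpha\succeq F_{\sigma(0)}\circ\cdots\circ F_{\sigma(k-1)}(0)$. The right-hand side tends to $\Gamma_\sigma$, so it suffices to find such paths from $\alpha$ for infinitely many $k$. In a co-complete graph, a path can be built backwards for each $k$, and some initial node occurs infinitely often. In the dual De Bruijn graph, the successive windows of length $l$ of $\sigma$ form an infinite path. In a complete graph, an infinite path can be built forwards from any node.
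\end{proof}

The second lemma bounds them from above when the test is passed. It uses the standard fact that an S-procedure proof remains valid when $xx^\top$ is replaced by any positive semidefinite matrix~\cite[Appendix~B]{boyd2004convex}.

\begin{lemma}[Trace bound]\label{lem:trace}
Consider a certificate that passes the test with factor $\mu$. Define $\widehat V(X)\coloneqq\max_\alpha\tr(P_\alpha X)$ in the max case and $\widehat V(X)\coloneqq\min_\alpha\tr(P_\alpha X)$ in the min case. Then,
\[
\widehat V(X)\leq\mu\max_{\Gamma\in\calK}\tr(\Gamma X),\quad\forall\,X\succeq0.
\]
\end{lemma}

\begin{proof}
We first show that for every $X\succeq0$, there is a mode $i$ such that
\begin{equation}\label{eq:lifted}
\widehat V(X)\leq\mu\tr(QX)+\widehat V(A_iXA_i^\top).
\end{equation}

\medskip\noindent\textbf{Case 1: max certificate.} Choose $\gamma$ maximizing $\tr(P_\gamma X)$, and $(\alpha,i)$ maximizing $\tr(P_\alpha^iX)$. Multiply~\eqref{eq:test-max} by $X$ and take the trace. Every term of the sum is nonpositive, which gives~\eqref{eq:lifted}.

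\medskip\noindent\textbf{Case 2: min certificate.} Choose $\gamma$ minimizing $\tr(P_\gamma X)$ and, for each $j$, a node $\omega_j$ minimizing $\tr(P_{\omega_j}^jX)$. Then choose $i$ maximizing $\tr(P_{\omega_i}^iX)$, and let $\alpha=\omega_i$. Multiply~\eqref{eq:test-min} by $X$ and take the trace. The sum on the left is nonnegative and the sum on the right is nonpositive, which gives~\eqref{eq:lifted}.

\medskip
Applying~\eqref{eq:lifted} repeatedly produces a signal $\sigma$ such that $\widehat V(X)\leq\mu\tr(\Gamma_\sigma X)+\widehat V(\Phi_{\sigma,k}X\Phi_{\sigma,k}^\top)$ for all $k$. The last term tends to $0$ by stability.
\end{proof}

\section{Upper bounds on the number of nodes}\label{sec:upper}

\subsection{A covering theorem in the semidefinite order}

By Lemma~\ref{lem:domination}, an accurate max certificate must dominate all cost matrices by quadratic forms that barely exceed $J$. A grid in $\Sym^n$ does this with exponent $n(n+1)/2$. The next theorem lowers the exponent by $n$. The idea is to enlarge each form until it touches a slightly raised copy of $J$ on $n$ independent lines. Each contact removes one degree of freedom. The difficulty is that these lines may be nearly dependent, and we handle it by packing cells whose volume does not depend on the lines.

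\begin{theorem}[Covering]\label{thm:covering}
Let $n\geq2$, $\kappa\geq1$ and $\delta\in(0,1]$. Let $J:\Re^n\to\Re$ be a continuous function with $J(tx)=t^2J(x)$ and $0\leq J(x)\leq\kappa\|x\|^2$ for all $t\in\Re$ and $x\in\Re^n$. Define
\[
\calM\coloneqq\{P\succeq0\mid P[x]\leq J(x)\text{ for all }x\}.
\]
Then, there is a set $\calR\subseteq\Sym^n$ with $|\calR|\leq C_n(\kappa/\delta)^{n(n-1)/2}$ such that
\begin{itemize}
\item[(i)] $R[x]\leq J(x)+\delta\|x\|^2$ for all $R\in\calR$ and $x\in\Re^n$;
\item[(ii)] for every $P\in\calM$, there is $R\in\calR$ with $P\preceq R$.
\end{itemize}
\end{theorem}

The proof uses John's theorem in the following form.

\begin{lemma}[John~\cite{john1948extremum}]\label{lem:john}
Let $\Omega=-\Omega\subseteq\Re^n$ be compact with nonempty interior. There is $E\succ0$ with $E[z]\leq1$ on $\Omega$, such that $E^{-1}=\sum_kw_kz_kz_k^\top$ for finitely many weights $w_k>0$ and points $z_k\in\Omega$ with $E[z_k]=1$. In particular, $\sum_kw_k=n$.
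\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:covering}]
Write $J_\delta(x)\coloneqq J(x)+\delta\|x\|^2$, $L\coloneqq\delta^{-1/2}$ and $m\coloneqq n-1$. In Steps~1 to~3, we attach data to each $P\in\calM$, fixing one choice whenever several are possible.

\medskip\noindent\textbf{Step 1. Enlarging $P$.}
The function $g(x)\coloneqq J_\delta(x)-P[x]$ lies between $\delta\|x\|^2$ and $2\kappa\|x\|^2$. Apply Lemma~\ref{lem:john} to $\Omega=\{g\leq1\}$, and set $R\coloneqq P+E$. By homogeneity, $E[x]\leq g(x)$ for all $x$, with equality at each $z_k$. Hence,
\begin{equation}\label{eq:contact}
R[x]\leq J_\delta(x)\text{ for all }x,\quad\text{with equality on each line }\Re z_k.
\end{equation}
Moreover, $\|z_k\|\leq L$ and $0\prec E\preceq R\preceq2\kappa I$.

The points $z_k$ span $\Re^n$. Renumber them so that $Z\coloneqq[z_1\ \cdots\ z_n]$ has the largest absolute determinant among all choices of $n$ of them. By Cramer's rule, every entry of every $Z^{-1}z_k$ lies in $[-1,1]$. Thus $z_kz_k^\top\preceq nZZ^\top$, and summing with the weights $w_k$ gives $E^{-1}\preceq n^2ZZ^\top$. Equivalently, $Z^\top EZ\succeq n^{-2}I$.

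\medskip\noindent\textbf{Step 2. Moving the contact points to a hyperplane.}
For any $n$ unit vectors, some unit vector is orthogonal to none of them. By compactness, there are a finite set $\mathcal U$ of unit vectors and a number $a>0$, depending only on $n$, with the following property: for any $z_1,\ldots,z_n$, some $u\in\mathcal U$ satisfies $|u^\top z_j|\geq a\|z_j\|$ for all $j$. We split $\calM$ into $|\mathcal U|$ classes according to this vector. It suffices to treat one class, and after an orthogonal change of coordinates we may assume that $u=e_n$.

For $j\leq n$, let $x_j\coloneqq Lz_j/(u^\top z_j)$. The scaling factors have absolute value at least $1$, and $\|x_j\|\leq L/a$. Therefore,
\begin{equation}\label{eq:slack}
X\coloneqq[x_1\ \cdots\ x_n]=\begin{bmatrix}Y\\L\one^\top\end{bmatrix}\quad\text{satisfies}\quad X^\top EX\succeq n^{-2}I,
\end{equation}
where $Y\in\Re^{m\times n}$ and $\|Y\|\leq C_nL$. Define
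\[
B\coloneqq[e_1-e_n\ \cdots\ e_m-e_n]\in\Re^{n\times m},\qquad T\coloneqq YB\in\Re^{m\times m},\qquad\text{so that}\quad XB=\begin{bmatrix}T\\0\end{bmatrix}.
\]
For $v\in\Re^m$, we have $2\kappa\|Tv\|^2\geq E[XBv]\geq n^{-2}\|Bv\|^2\geq n^{-2}\|v\|^2$. Hence, $T$ is invertible and $\|T^{-1}\|^2\leq2n^2\kappa$. Finally, let $H\in\Sym^m$ be the upper left $m\times m$ block of $R$.

\medskip\noindent\textbf{Step 3. Cells of equal volume.}
Let $\theta\in(0,1)$ be a small constant, depending only on $n$, to be fixed in Step~4. The \emph{cell} of $P$ is the subset of $\Re^{m\times n}\times\Sym^m$ given by
\[
\big\{(Y+TW,\ H+T^{-\top}DT^{-1})\ \big|\ W\in\Re^{m\times n},\ D\in\Sym^m,\ \|W\|\leq\theta,\ \|D\|\leq\theta\big\}.
\]
The map $W\mapsto TW$ multiplies volumes by $|\det T|^n$. The map $D\mapsto T^{-\top}DT^{-1}$ on $\Sym^m$ multiplies them by $|\det T|^{-(m+1)}=|\det T|^{-n}$. These factors cancel, so all cells have the same positive volume, which depends only on $n$.

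By Step~2, all cells lie in the product of the ball of radius $C_nL$ in $\Re^{m\times n}$ and the ball of radius $C_n\kappa$ in $\Sym^m$. The number of pairwise disjoint cells is therefore at most
\begin{equation}\label{eq:packing}
C_nL^{mn}\kappa^{m(m+1)/2}=C_n(\kappa/\delta)^{n(n-1)/2}.
\end{equation}

\medskip\noindent\textbf{Step 4. If the cells of $P$ and $P'$ meet, then $P\preceq R'$.}
Primes denote the data attached to $P'$. In this step, the constants in $O(\cdot)$ depend only on $n$, and $\theta$ is small enough that $\theta\|B\|\leq1/2$. Suppose that
\[
Y+TW=Y'+T'W',\qquad H+T^{-\top}DT^{-1}=H'+(T')^{-\top}D'(T')^{-1},
\]
where $W,W',D,D'$ have norm at most $\theta$. The first identity says that $X(I+BW)=X'(I+BW')$. Multiplying it on the right by $B$ gives $T(I+WB)=T'(I+W'B)$. Hence,
\[
G\coloneqq X^{-1}X'=I+O(\theta),\qquad S\coloneqq(T')^{-1}T=I+O(\theta).
\]
Let $\Delta\coloneqq X^\top(R-R')X$. The second identity gives
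\begin{equation}\label{eq:hessian}
B^\top\Delta B=T^\top(H-H')T=S^\top D'S-D=O(\theta).
\end{equation}
By~\eqref{eq:contact}, we have $R[x_j]=J_\delta(x_j)\geq R'[x_j]$ and $R[x_j']\leq J_\delta(x_j')=R'[x_j']$. In other words, $\Delta_{jj}\geq0\geq(G^\top\Delta G)_{jj}$. It follows that
\begin{equation}\label{eq:diagonal}
0\leq\Delta_{jj}\leq\|\Delta-G^\top\Delta G\|=O(\theta\|\Delta\|).
\end{equation}
The off-diagonal entries satisfy $2\Delta_{jk}=\Delta_{jj}+\Delta_{kk}-\Delta[e_j-e_k]$, and $e_j-e_k=Bv$ for some $v$ with $\|v\|\leq\sqrt2$. Thus~\eqref{eq:hessian} and~\eqref{eq:diagonal} give $\|\Delta\|\leq C_n\theta(1+\|\Delta\|)$. We fix $\theta$ so small that this forces $\|\Delta\|\leq n^{-2}$. Then, by~\eqref{eq:slack},
\[
X^\top(R'-P)X=X^\top EX-\Delta\succeq0.
\]
Since $X$ is invertible, $P\preceq R'$.

\medskip\noindent\textbf{Step 5. Conclusion.}
In each class, take a largest family of pairwise disjoint cells. Let $\calR$ consist of the matrices $R$ attached to these cells. Its size is bounded by~\eqref{eq:packing}, and (i) follows from~\eqref{eq:contact}. The cell of any $P\in\calM$ meets a selected cell of its class, so (ii) follows from Step~4.
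\end{proof}

\begin{remark}
Let $K\subseteq\Re^n$ be a convex body symmetric about the origin, and take for $J$ the square of its support function. In John's position, $\|x\|^2\leq J(x)\leq n\|x\|^2$. Theorem~\ref{thm:covering} then gives at most $C_n\eps^{-n(n-1)/2}$ centered ellipsoids inside $(1+\eps)K$ such that every centered ellipsoid inside $K$ is contained in one of them.\hfill$\triangleleft$
\end{remark}

\subsection{From coverings to graphs}

We now turn the covering into a certificate. The resulting bound does not involve the number of modes.

\begin{proposition}[True accuracy]\label{prop:upper-true}
Consider system~\eqref{eq:system}, and let $\kappa\coloneqq\max_{x\neq0}J(x)/Q[x]$. Then, $N(\eps)\leq C_n(\kappa/\eps)^{n(n-1)/2}$ for all $\eps\in(0,1]$.
\end{proposition}

\begin{proof}
We may assume that $Q=I$. Apply Theorem~\ref{thm:covering} with $\delta=\eps/(1+\eps)$, and let $\{R_\alpha\}_{\alpha\in\calS}$ be the elements of $\calR$ that satisfy $R_\alpha\succeq I$. There is at least one, since $I\in\calM$. Each $R_\alpha-\delta I$ belongs to $\calM$, so the matrices $P_\alpha\coloneqq(1+\eps)(R_\alpha-\delta I)$ satisfy $0\leq P_\alpha[x]\leq(1+\eps)J(x)$.

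By~\eqref{eq:bellman}, each $F_i$ maps $\calM$ into itself. Hence, for every $(\beta,i)\in\calS\times\Mset$, there is $\alpha\in\calS$ with $R_\alpha\succeq I+A_i^\top(R_\beta-\delta I)A_i$. Since $(1+\eps)(1-\delta)=1$, this gives $P_\alpha\succeq I+A_i^\top P_\beta A_i$. These edges $(\alpha,\beta,i)$ form a co-complete graph.
\end{proof}

To pass the test as well, we take the nodes from the cost set itself.

\begin{proposition}[Certified accuracy]\label{prop:upper-certified}
Consider system~\eqref{eq:system} with joint spectral radius at most $\rho\in(0,1)$. As $\eps\to0$,
\[
\NS(\eps)=O\big(\eps^{-(n(n+1)/2-1)}\big)\qquad\text{and}\qquad\NS(\eps)\leq\eps^{-d+o(1)},
\]
where the constants depend on the system. The second bound is achieved on dual De Bruijn graphs.
\end{proposition}

\begin{proof}
Assume that $Q=I$, and let $a\coloneqq\max_i\|A_i\|^2$ and $\delta\in(0,1)$. Suppose that a finite family $\{R_\alpha\}_{\alpha\in\calS}\subseteq\calK$ satisfies
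\begin{equation}\label{eq:net}
\forall\,\Gamma\in\calK,\ \exists\,\alpha\in\calS:\quad\Gamma\preceq R_\alpha+\delta I.
\end{equation}
Set $P_\alpha\coloneqq R_\alpha/(1-\delta)$. For each $(\beta,i)$, choose $\alpha$ with $F_i(R_\beta)\preceq R_\alpha+\delta I$, and add the edge $(\alpha,\beta,i)$. Then~\eqref{eq:lmi} holds and the graph is co-complete.

By~\eqref{eq:bellman}, each $R_\gamma$ equals $F_j(\Gamma)$ for some $j\in\Mset$ and $\Gamma\in\calK$. Choosing $\beta$ with $\Gamma\preceq R_\beta+\delta I$, we obtain
\[
P_\gamma\preceq\frac{1+a\delta}{1-\delta}\,I+P_\beta^j.
\]
For $\delta=\eps/(1+a+\eps)$, the fraction equals $1+\eps$. This is~\eqref{eq:test-max} for every $(\alpha,i)$, with $t_{\beta,j}=1$ and all other multipliers zero. It remains to construct two families that satisfy~\eqref{eq:net}.

For the first bound, cover the traceless parts of the matrices in $\calK$ by $O(\delta^{-(n(n+1)/2-1)})$ closed balls of diameter $\delta$. For each ball, among the matrices of $\calK$ whose traceless part lies in it, let $R_\alpha$ be one of largest trace. Any other such matrix $\Gamma$ satisfies $\Gamma-R_\alpha\preceq\delta I$.

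For the second bound, we argue as in~\cite[Theorem~2]{ninite2026path}. Fix $r\in(\rho,1)$. There is a constant $C$ such that the cost matrices of two signals with the same first $l$ modes differ in norm by at most $Cr^{2l}$. Take the least $l\geq1$ with $Cr^{2l}\leq\delta$. For $\alpha\in\Mset^l$, let $R_\alpha$ be the cost matrix of any signal that begins with $\alpha$. Then~\eqref{eq:net} holds, and the edges above can be taken to be those of the dual De Bruijn graph. The number of nodes is $M^l=O(\delta^{-\log M/(2\log(1/r))})$. Letting $r$ decrease to $\rho$ concludes the proof.
\end{proof}

\section{Lower bounds on the number of nodes}\label{sec:lower}

\subsection{Systems with orthogonal modes}

Let $U_1,\ldots,U_M$ be orthogonal matrices. Let $\calL\subseteq\Sym^n$ be a subspace of traceless matrices that is invariant under the maps $g_i:Y\mapsto U_i^\top YU_i$. We consider the systems
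\begin{equation}\label{eq:orthogonal}
A_i=\sqrt\lambda\,U_i,\qquad Q=I+Y_0\succ0,\qquad Y_0\in\calL,\qquad\lambda\in(0,1).
\end{equation}
Their joint spectral radius is $\sqrt\lambda$. With $\tau\coloneqq1/(1-\lambda)$, their cost matrices are
\begin{equation}\label{eq:selfsimilar}
\Gamma_\sigma=\tau I+\sum_{k=0}^\infty\lambda^kg_{\sigma(0)}\cdots g_{\sigma(k-1)}Y_0\ \in\ \tau I+\calL.
\end{equation}
All of them have trace $n\tau$. A matrix of nearly the same trace can dominate only those that are close to it, which yields the following bound.

\begin{proposition}\label{prop:lower}
Consider system~\eqref{eq:orthogonal} and a max certificate. Assume that one of the following holds:
\begin{itemize}
\item[(i)] the certificate passes the test with factor $1+\eps$;
\item[(ii)] all matrices in $\calL$ have zero diagonal, and $V(e_j)\leq(1+\eps)J(e_j)$ for $j=1,\ldots,n$.
\end{itemize}
Then, $|\calS|\geq\cov(\calK,n\tau\eps)$. If the graph is the dual De Bruijn graph of order $l$, then also $\lambda^l\diam\calK\leq2n\tau\eps$.
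\end{proposition}

\begin{proof}
In both cases, $\tr P_\alpha\leq(1+\eps)n\tau$ for every node $\alpha$. Under (i), this is Lemma~\ref{lem:trace} with $X=I$. Under (ii), it follows by summing $P_\alpha[e_j]\leq(1+\eps)J(e_j)$ over $j$, since $J(e_j)=\tau$ by~\eqref{eq:selfsimilar}.

Given $\sigma$, Lemma~\ref{lem:domination} provides a node $\alpha$ with $P_\alpha-\Gamma_\sigma\succeq0$. Therefore,
\[
\|P_\alpha-\Gamma_\sigma\|\leq\tr(P_\alpha-\Gamma_\sigma)\leq n\tau\eps.
\]
The balls of radius $n\tau\eps$ around the matrices $P_\alpha$ thus cover $\calK$. On the dual De Bruijn graph, the ball of the node $(i_0,\ldots,i_{l-1})$ contains the whole set $F_{i_0}\circ\cdots\circ F_{i_{l-1}}(\calK)$, whose diameter is $\lambda^l\diam\calK$.
\end{proof}

\subsection{An explicit extremal system}

The following system shows that the order in Proposition~\ref{prop:upper-true} cannot be improved, even when $J$ is very simple. Its modes are indexed by the $2^{n-1}$ sign vectors in $\Sigma\coloneqq\{s\in\{-1,1\}^n\mid s_1=1\}$:
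\begin{equation}\label{eq:signs}
A_s=\sqrt\lambda\,\diag(s),\quad s\in\Sigma,\qquad Q=\tfrac12(I+\one\one^\top).
\end{equation}

\begin{theorem}\label{thm:explicit}
Let $n\geq2$, $b\coloneqq n(n-1)/2$ and $b/(b+1)\leq\lambda<1$. The value function of~\eqref{eq:signs} is
\begin{equation}\label{eq:explicit-value}
J(x)=Q[x]+\frac{\lambda\tau}2\Big(\|x\|^2+\max_{s\in\Sigma}(s^\top x)^2\Big),
\end{equation}
a maximum of $2^{n-1}$ quadratic forms. Nevertheless, $N(\eps)=\Theta(\eps^{-n(n-1)/2})$ as $\eps\to0$.
\end{theorem}

\begin{proof}
The system has the form~\eqref{eq:orthogonal}, with $\calL$ the space of symmetric matrices with zero diagonal. Let $v_k\in\Sigma$ be the entrywise product of $\sigma(0),\ldots,\sigma(k-1)$. Then,
\[
\Gamma_\sigma=Q+\frac12\sum_{k=1}^\infty\lambda^k(I+v_kv_k^\top).
\]
Every sequence $(v_k)_{k\geq1}$ in $\Sigma$ arises from some signal. Maximizing each term separately gives~\eqref{eq:explicit-value}.

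Let $\Pi$ be the convex hull of $\{ss^\top\mid s\in\Sigma\}$, known as the cut polytope. It has dimension $b$, because the constant function and the functions $s\mapsto s_js_k$, $j<k$, are linearly independent on $\Sigma$. We claim that
\[
\calK=Q+\frac{\lambda\tau}2(I+\Pi).
\]
The inclusion $\subseteq$ is clear. For the converse, we use a known argument for overlapping homotheties (see, e.g.,~\cite{sidorov2007combinatorics}). By Carath\'eodory's theorem, any $Z\in\Pi$ is a convex combination of at most $b+1$ matrices $ss^\top$. One of them has weight at least $1/(b+1)\geq1-\lambda$. Hence, $Z=(1-\lambda)v_1v_1^\top+\lambda Z'$ for some $v_1\in\Sigma$ and $Z'\in\Pi$. Repeating this with $Z'$ gives $\lambda\tau Z=\sum_{k\geq1}\lambda^kv_kv_k^\top$, which proves the claim.

Thus $\calK$ is a polytope of dimension $b$, and $\cov(\calK,n\tau\eps)$ is at least a positive constant times $\eps^{-b}$. Propositions~\ref{prop:lower} and~\ref{prop:upper-true} give the two sides of the estimate.
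\end{proof}

\begin{example}
In the plane, take
\[
A_1=0.99\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad
A_2=0.99\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad
Q=\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix}.
\]
The value function is a maximum of two quadratic forms. The smallest max certificate with relative error $\eps$ has $\Theta(1/\eps)$ nodes. By Proposition~\ref{prop:lower}, a dual De Bruijn graph needs $\Omega(\eps^{-d})$ nodes, where $d\approx34.5$.\hfill$\triangleleft$
\end{example}

\subsection{Prescribed number of modes and decay rate}\label{sec:prescribed}

By~\eqref{eq:selfsimilar}, the cost set of~\eqref{eq:orthogonal} is self-similar. We make its dimension as large as $M$ and $\lambda$ allow, with the help of the following result.

\begin{lemma}[{Hochman~\cite[Corollary~1.7]{hochman2015self}}]\label{lem:hochman}
For $i\in\Mset$, let $\psi_i(y)=\lambda O_iy+a_i$ be maps of $\Re^q$, with $\lambda\in(0,1)$ and $O_i$ orthogonal. Let $\calX$ be their attractor, i.e., the nonempty compact set with $\calX=\bigcup_i\psi_i(\calX)$. Assume that:
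\begin{itemize}
\item $\lambda$ and all entries of the $O_i$ and $a_i$ are algebraic numbers;
\item the $O_i$ act irreducibly, i.e., their only common invariant subspaces are $\{0\}$ and $\Re^q$;
\item distinct words of equal length give distinct compositions $\psi_{i_1}\circ\cdots\circ\psi_{i_l}$;
\item $\calX$ is not a single point.
\end{itemize}
Then, $\calX$ has Hausdorff dimension $\min\{q,\log M/\log(1/\lambda)\}$.
\end{lemma}

We call $(\calL,U_1,\ldots,U_M)$ \emph{admissible} if $\calL$ is spanned by rational matrices, the $U_i$ are rational, and the restrictions of the $g_i$ to $\calL$ are pairwise distinct and act irreducibly.

\begin{proposition}\label{prop:dimension}
Let $(\calL,U_1,\ldots,U_M)$ be admissible. There is $Y_0\in\calL$ with $I+Y_0\succ0$ such that, for a dense set of $\lambda\in(0,1)$, the cost set of~\eqref{eq:orthogonal} has Hausdorff dimension $\min\{\dim\calL,\log M/\log(1/\lambda)\}$.
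\end{proposition}

\begin{proof}
Choose a rational $Y_0\in\calL$ with $\|Y_0\|<1$ such that the matrices $g_iY_0$ are pairwise distinct. This only requires avoiding finitely many proper subspaces. Choose a prime $p$ that divides no denominator in $Y_0,U_1,\ldots,U_M$ and such that the $g_iY_0$ remain distinct modulo $p$. Let $\lambda\in(0,1)$ be a fraction whose numerator is divisible by $p$ and whose denominator is not. Such fractions are dense.

Define $\psi_i(Y)\coloneqq g_iY_0+\lambda g_iY$ on $\calL$, and let $\calX$ be the attractor of these maps. By~\eqref{eq:selfsimilar}, $\calK=\tau I+Y_0+\lambda\calX$. We check the hypotheses of Lemma~\ref{lem:hochman}. The $g_i$ are orthogonal for the Frobenius inner product and act irreducibly. All coefficients are algebraic in the orthonormal basis obtained by applying the Gram--Schmidt process to a rational basis of $\calL$. Next,
\[
\psi_{i_1}\circ\cdots\circ\psi_{i_l}(0)\equiv g_{i_1}Y_0\pmod p.
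\]
Two equal compositions therefore have the same first letter. Cancelling this invertible map and repeating shows that the words are equal.

Finally, the fixed point of $\psi_i$ is $(\mathrm{Id}-\lambda g_i)^{-1}g_iY_0$. As a matrix acting on $\Re^{n\times n}$, the operator $\mathrm{Id}-\lambda g_i$ is congruent to the identity modulo $p$, and so is its inverse. The fixed point is thus congruent to $g_iY_0$. Hence, the $M$ fixed points are distinct points of $\calX$, and Lemma~\ref{lem:hochman} applies.
\end{proof}

\begin{lemma}\label{lem:admissible}
Admissible matrices $U_1,\ldots,U_M$ exist in each of the following cases:
\begin{enumerate}
\item $\calL$ is the space of all traceless symmetric matrices, of dimension $n(n+1)/2-1$, and $M\geq2$.
\item $\calL$ is the space of all symmetric matrices with zero diagonal, of dimension $n(n-1)/2$, and either $M=2$, or $n\geq3$ and $M\leq2^{n-1}n!$.
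\item $\calL$ is the space of symmetric matrices whose two diagonal blocks, of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$, vanish, $n\geq3$ and $M>2^{n-1}n!$. Here, $\dim\calL=\lfloor n^2/4\rfloor$.
\end{enumerate}
\end{lemma}

\begin{proof}
A subspace that is invariant under the $g_i$ is invariant under conjugation by the closed group that the $U_i$ generate. Let $G$ be the rotation of the $(e_1,e_2)$-plane with cosine $3/5$ and sine $4/5$. It has infinite order, because $6/5$ is not an algebraic integer.

\medskip\noindent\textbf{Case 1.}
Let $U_1$ be the cyclic shift of the coordinates, and let $U_i=G^{i-1}$ for $i\geq2$. The closed group contains all rotations of the planes $(e_j,e_{j+1})$, hence all of $SO(n)$. This group acts irreducibly on $\calL$, which is the space of harmonic quadratic forms. If $g_i=g_j$ on $\calL$, then $U_iU_j^\top$ commutes with all symmetric matrices, so $U_i=\pm U_j$. Since $G$ has infinite order and $U_1$ has finite order, this forces $i=j$.

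\medskip\noindent\textbf{Case 2.}
Let $U_1$ map $e_j$ to $e_{j+1}$ for $j<n$, and $e_n$ to $-e_1$. Let $U_2$ exchange $e_1$ and $e_2$. Conjugating $U_2$ by powers of $U_1$ gives all adjacent transpositions. The group thus contains all permutation matrices. Since it contains $U_1$, it contains a single sign change, and hence all signed permutation matrices.

Suppose that an invariant subspace contains a matrix $Y$ with $Y_{jk}\neq0$. The average of $s_js_k\diag(s)Y\diag(s)$ over $s\in\{-1,1\}^n$ equals $Y_{jk}(e_je_k^\top+e_ke_j^\top)$. Permuting the coordinates yields a basis of $\calL$, so the action is irreducible.

For $n=2$, the maps $g_1$ and $g_2$ act on $\calL$ as $-1$ and $1$. For $n\geq3$, a signed permutation that acts trivially on $\calL$ fixes every pair $\{j,k\}$. It is therefore diagonal, with all signs equal. Signed permutations thus induce $2^{n-1}n!$ distinct maps of $\calL$. We have $g_1\neq g_2$, and we choose $U_3,\ldots,U_M$ to induce any $M-2$ of the other maps.

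\medskip\noindent\textbf{Case 3.}
Take one matrix from each pair $\pm U$ of block-diagonal signed permutation matrices. This gives fewer than $M$ matrices, and we complete the list with $G,G^2,\ldots$, which are also block diagonal. Irreducibility follows from the averaging argument of Case~2. An orthogonal matrix $\diag(U,U')$ acts on the off-diagonal block by $Z\mapsto U^\top ZU'$, and this action determines the matrix up to sign. The maps $g_i$ are therefore distinct.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All upper bounds follow from Propositions~\ref{prop:upper-true} and~\ref{prop:upper-certified}, since $N\leq\NS$.

For the lower bounds in (a) and (b), take admissible data from Lemma~\ref{lem:admissible}, and take $Y_0$ and $\lambda\leq\rho^2$ as in Proposition~\ref{prop:dimension}. The lower box dimension of a compact set is at least its Hausdorff dimension, so
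\[
\liminf_{\eps\to0}\frac{\log\cov(\calK,n\tau\eps)}{\log(1/\eps)}\geq\min\Big\{\dim\calL,\frac{\log M}{\log(1/\lambda)}\Big\}.
\]
As $\lambda$ approaches $\rho^2$, the right-hand side tends to $\min\{\dim\calL,d\}$. Case~1 and Proposition~\ref{prop:lower}(i) prove (b). Cases~2 and~3 and Proposition~\ref{prop:lower}(ii) prove the equalities in (a).

For (c), take $\lambda=\rho^2$, $Q=\frac12(I+\one\one^\top)$, and diagonal sign matrices $U_i$ with $U_1=I$ and $U_2\neq\pm I$. The cost set contains the distinct matrices $\tau Q$ and $F_2(\tau Q)$, so $\diam\calK>0$. By Proposition~\ref{prop:lower}, relative error $\eps$ at order $l$ requires $\rho^{2l}=O(\eps)$. Hence, $M^l=(\rho^{2l})^{-d}=\Omega(\eps^{-d})$.
\end{proof}

\section{Results for complete graphs}\label{sec:complete}

One may hope to avoid these lower bounds by using min certificates. For certified accuracy, the next theorem shows that this fails for every system whose value function is not quadratic.

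\begin{theorem}\label{thm:complete}
Consider system~\eqref{eq:system}, and define
\[
\mu_0\coloneqq\frac{\min\{\tr P\mid P\succeq\Gamma\text{ for all }\Gamma\in\calK\}}{\max\{\tr\Gamma\mid\Gamma\in\calK\}}.
\]
If a min certificate, on any complete graph, passes the test with factor $\mu$, then $\mu\geq\mu_0$. Moreover, $\mu_0>1$ unless $J$ is a quadratic form.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:trace} with $X=I$, some node satisfies $\tr P_\alpha\leq\mu\max_{\Gamma\in\calK}\tr\Gamma$. By Lemma~\ref{lem:domination}, $P_\alpha$ dominates all of $\calK$. Hence, $\mu\geq\mu_0$.

Both extrema in the definition of $\mu_0$ are attained, by compactness, say at $P$ and $\Gamma$. Since $P\succeq\Gamma$, we have $\mu_0\geq1$, and $\mu_0=1$ forces $P=\Gamma$. In that case, $\Gamma$ dominates all of $\calK$, so $J(x)=\Gamma[x]$ for all $x$.
\end{proof}

The obstruction can lie entirely in the test, as the following example shows.

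\begin{example}\label{ex:complete}
Consider the system of Theorem~\ref{thm:explicit}. A matrix that dominates $\calK$ has the form $Q+\frac{\lambda\tau}2(I+Z)$, with $Z\succeq ss^\top$ for all sign vectors $s$. Averaging $Z[s]\geq n^2$ over $s$ gives $\tr Z\geq n^2$, and $Z=nI$ attains this value. Therefore,
\[
\mu_0=1+\frac{\lambda(n-1)}2.
\]

On the other hand, this system has small and accurate min certificates. Let $h\coloneqq n+\lceil n/\eps\rceil$. The nodes are the vectors $\alpha$ of $n$ positive integers with sum $h$, and the edges are a loop of each label at each node. Set
\[
D_\alpha\coloneqq\diag(h/\alpha_1,\ldots,h/\alpha_n),\qquad P_\alpha\coloneqq Q+\frac{\lambda\tau}2(I+D_\alpha).
\]
The Cauchy--Schwarz inequality gives $ss^\top\preceq D_\alpha$. Since $1+\lambda\tau=\tau$, we obtain
\[
A_s^\top P_\alpha A_s=\frac\lambda2(I+ss^\top)+\frac{\lambda^2\tau}2(I+D_\alpha)\preceq P_\alpha-Q,
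\]
which is~\eqref{eq:lmi}. For each $x\neq0$, rounding up gives a node with $\alpha_j\geq(h-n)|x_j|/\|x\|_1$ for all $j$. For this node, $D_\alpha[x]\leq\frac h{h-n}\|x\|_1^2\leq(1+\eps)\max_s(s^\top x)^2$. By~\eqref{eq:explicit-value}, it follows that $V\leq(1+\eps)J$.

This certificate has $O(\eps^{-(n-1)})$ nodes. For $n\geq3$ and small $\eps$, it is smaller than every max certificate of the same accuracy. Yet the test cannot certify any factor below $1+\lambda(n-1)/2$ for it.\hfill$\triangleleft$
\end{example}

\section{Conclusion}

We bounded the number of nodes that a co-complete graph with quadratic functions needs in order to approximate the value function of a stable autonomous switched linear system. The largest exponent in dimension $n$ is $n(n-1)/2$ for true accuracy, and $n(n+1)/2-1$ for accuracy certified by the S-procedure test. Two modes suffice to reach both values. Below these values, no co-complete graphs improve on the worst-case exponent of the dual De Bruijn graphs, subject for true accuracy to the conditions of Theorem~\ref{thm:main}(a).

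Several questions remain. For true accuracy, our bounds do not match for all $\rho$ when $M>2^{n-1}n!$, or when $n=2$ and $M>2$. The graphs of Proposition~\ref{prop:upper-true} are built from $J$, and we do not give an efficient algorithm for finding them. The lower bounds rely on exact ties between switching signals, so typical systems may need far fewer nodes. Finally, Example~\ref{ex:complete} shows that the lower bounds for true accuracy do not extend to all path-complete graphs. Certifying that such smaller bounds are nearly tight calls for a different test.

\begin{thebibliography}{99}

\bibitem{ahmadi2016lower}
A.~A. Ahmadi and R.~M. Jungers.
Lower bounds on complexity of Lyapunov functions for switched linear systems.
\emph{Nonlinear Analysis: Hybrid Systems}, 21, 2016. arXiv:1504.03761.

\bibitem{ahmadi2014joint}
A.~A. Ahmadi, R.~M. Jungers, P.~A. Parrilo, and M.~Roozbehani.
Joint spectral radius and path-complete graph Lyapunov functions.
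\emph{SIAM Journal on Control and Optimization}, 52(1), 2014.

\bibitem{angeli2017path}
D.~Angeli, M.~Philippe, N.~Athanasopoulos, and R.~M. Jungers.
Path-complete graphs and common Lyapunov functions.
arXiv:1612.03983, 2016.

\bibitem{arya2023economical}
S.~Arya, G.~D. da~Fonseca, and D.~M. Mount.
Economical convex coverings and applications.
arXiv:2303.08349, 2023.

\bibitem{boyd2004convex}
S.~Boyd and L.~Vandenberghe.
\emph{Convex Optimization}.
Cambridge University Press, 2004.

\bibitem{dudley1974metric}
R.~M. Dudley.
Metric entropy of some classes of sets with differentiable boundaries.
\emph{Journal of Approximation Theory}, 10(3), 1974.

\bibitem{gaubert2011curse}
S.~Gaubert, W.~McEneaney, and Z.~Qu.
Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms.
In \emph{Proc.\ 50th IEEE CDC-ECC}, 2011. arXiv:1109.5241.

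\bibitem{gaubert2017tropical}
S.~Gaubert and N.~Stott.
Tropical Kraus maps for optimal control of switched systems.
arXiv:1706.04471, 2017.

\bibitem{hochman2015self}
M.~Hochman.
On self-similar sets with overlaps and inverse theorems for entropy in $\mathbb R^d$.
arXiv:1503.09043, 2015.

\bibitem{john1948extremum}
F.~John.
Extremum problems with inequalities as subsidiary conditions.
In \emph{Studies and Essays Presented to R.~Courant on his 60th Birthday}. Interscience, 1948.

\bibitem{ninite2026path}
L.~Ninite, A.~Banse, G.~O. Berger, and R.~M. Jungers.
A path-complete approach for optimal control of switched systems.
arXiv:2602.04310, 2026.

\bibitem{ninite2026robust}
L.~Ninite, A.~Banse, G.~O. Berger, and R.~M. Jungers.
Robust optimal control of arbitrarily switched systems: a path-complete framework.
arXiv:2607.15055, 2026.

\bibitem{ninite2026lifting}
L.~Ninite and R.~M. Jungers.
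Iterative graph lifting for automatic design of path-complete stability certificates.
arXiv:2607.00637, 2026.

\bibitem{sidorov2007combinatorics}
N.~Sidorov.
Combinatorics of linear iterated function systems with overlaps.
\emph{Nonlinearity}, 20, 2007.

\end{thebibliography}

\end{document}
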